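\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{The Computational Cost of Structural Sparsity\\ in the Popularity Adjusted Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
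We consider estimation of the connection probabilities in the Popularity Adjusted Block Model with $n$ nodes and $K$ communities. Structural sparsity, where some popularities are exactly zero, is known to reduce the error of estimators computed by exhaustive search. We show that it can have the opposite effect on efficient estimation. If all probabilities are of the same order, a convex program attains squared error $O(nK)$ with no conditions on the communities. If zeros are allowed and $n^{\eps}\le K\le n^{1/2-\eps}$, every estimator given by low-degree polynomials misses this rate by a power of $n$, even when it is told where the zeros are. A polynomial gap between such estimators and exhaustive search is present at every level of sparsity. For average degrees $d$ in a polynomial range above $K$, our lower bound is matched in polynomial time. Up to logarithms, the normalized error there is $\sqrt{K/d}$, whereas exhaustive search gives $K/d$.
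\end{abstract}

\section{Introduction}

\subsection{Block Models with Node Popularities}

Block models describe a large network through a partition of its nodes into communities. A basic question about them is how accurately the probabilities of connections can be recovered from one observed graph, and at what computational cost.

Let $A\in\{0,1\}^{n\times n}$ be a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$. Node $i$ carries an unknown label $z_i\in\{1,\dots,K\}$. In the Stochastic Block Model (SBM), $P_{ij}$ is a function of the two labels. The degree corrected model adds one weight per node. The Popularity Adjusted Block Model (PABM) of \citet{SC} gives each node a separate weight, its {\it popularity}, in every community:
\begin{equation}\label{eq:pabm}
P_{ij}=\Lambda_{i,z_j}\,\Lambda_{j,z_i},\qquad \Lambda\in[0,1]^{n\times K}.
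\end{equation}

The model has $nK$ popularities, while the rank of $P$ can be as large as $K^2$. Least squares over all partitions has squared Frobenius error $O(nK)$ up to logarithms \citep{NRP}. Truncating the singular value decomposition of $A$ is fast, but the rank argument gives only $O(nK^2)$. Efficient procedures that recover the communities under nondegeneracy conditions on $\Lambda$ were developed by \citet{Koo} and \citet{Yuan}, and optimal clustering errors were studied by \citet{Dreveton}.

\subsection{Structural Sparsity and Computation}

\citet{NPR} pointed out that the PABM admits {\it structural sparsity}: a node may have popularity zero in some communities and remain well connected to others. If $\Lambda$ has $J\ge n$ nonzero entries, their estimator has squared error
\begin{equation}\label{eq:source}
O\big(J\ln(enK/J)+n\ln K\big),
\end{equation}
which can be far below $nK$. That estimator also searches over all partitions. The subspace clustering algorithm used in its place is not known to satisfy \eqref{eq:source}. This leaves open whether the rate \eqref{eq:source} can be attained efficiently, and whether the zeros help an efficient estimator at all.

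We study these questions for estimators given by polynomials of low degree, the standard model of efficient estimation in problems of this kind \citep{Hopkins,SW}. Let $n^{\eps}\le K\le n^{1/2-\eps}$. Ignoring logarithmic factors, our findings are as follows.
\begin{enumerate}
\item For every $J$ between $n$ and $nK$, low-degree estimators miss the rate \eqref{eq:source} by a power of $n$.
\item For $J$ close to $nK$, their error exceeds even $nK$ by a power of $n$. This holds although all nonzero probabilities are of the same order and the zeros are revealed. If the zeros are absent, a convex program attains $nK$. In this sense the sparse PABM is harder than the dense one.
\item If the average degree $d$ lies in a polynomial range above $K$, the lower bound for the normalized error is $\sqrt{K/d}$, and a convex program attains it. Exhaustive search gives $K/d$.
\end{enumerate}

The closest earlier result is due to \citet{LG}, who proved a low-degree lower bound of order $nK$ for the SBM. It carries over to the PABM, but shows no gap there, since $nK$ is the number of parameters. Low-degree bounds for clustering Gaussian mixtures were obtained by \citet{EGV} and \citet{CVa,CVb}. For $J$ of order $n$, our bound reflects the same spectral threshold as in \citet{EGV}. Passing the level $nK$ requires a different mechanism. \citet{Hardt} gave worst-case hardness results for completing a matrix to one of low rank. They do not apply here, since our estimators may output any matrix, and since the pattern of zeros must itself obey \eqref{eq:pabm}.

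Our proof builds on the cumulant method of \citet{SW} and on the dual certificates of \citet{SohnW}. It also uses the idea, from the work of \citet{Wein} on overcomplete tensors, that many independent components conceal each other. Hiding an assignment behind signs with limited independence is familiar from planted satisfiability \citep{FPV}. The new ingredients are a prior that places the signal on the errors of such a planted problem, and a change of variables that lets the edge noise and the other components each conceal a different part of the signal.

Section~\ref{sec:est} defines the parameter spaces and the estimators. Section~\ref{sec:errors} states the error bounds. Section~\ref{sec:prior} constructs the prior behind the lower bounds. All proofs are in Appendix~\ref{sec:app}.

\section{Estimation in the Sparse PABM}\label{sec:est}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The max-norm $\|\Theta\|_{\max}$ is the minimum, over factorizations $\Theta=UV^T$, of the product of the largest Euclidean row norms of $U$ and $V$. Logarithms, exponentials, minima and maxima of matrices are taken entrywise. For a vector of signs $m$ and a set $S$ of its coordinates, $m_S=\prod_{v\in S}m_v$. The symmetric difference of sets is denoted by $\triangle$.

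\subsection{The Parameter Spaces}

Let $K\le n$, $n\le J\le nK$, $1/n\le\rho\le1$ and $d\ge1$. Denote by $\calP(K,J,\rho,d)$ the set of matrices \eqref{eq:pabm} such that $\Lambda$ has at most $J$ nonzero entries and
\[
P_{ij}\in\{0\}\cup[\rho/3,\rho]\ \text{ for all } i,j,\qquad \sum_{i,j}P_{ij}\le nd .
\]
The last condition bounds the average expected degree, and is void for $d=n$. Denote by $\calP_+(K,\rho)$ the set of matrices \eqref{eq:pabm} with all entries in $[\rho/3,\rho]$. Thus $\calP(K,nK,\rho,n)$ differs from $\calP_+(K,\rho)$ only in that zeros are allowed. Communities may have any sizes and need not be identifiable. The numbers $K,J,\rho,d$ are treated as known.

\subsection{Optimization Procedures}

Our benchmark is exhaustive search. Let $\calN$ be the finite set of matrices \eqref{eq:pabm} with entries at most $\rho$, for which $\Lambda$ has at most $J$ nonzero entries, all multiples of $n^{-2}$. Let $\hat P^{(1)}$ minimize $\|A-Q\|_F$ over $Q\in\calN$.

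Efficient procedures come from taking logarithms in \eqref{eq:pabm}. If $Z_{il}=\ind\{z_i=l\}$ and $\Lambda$ is positive, then
\begin{equation}\label{eq:log}
\ln P=(\ln\Lambda)Z^T+Z(\ln\Lambda)^T,
\end{equation}
which has rank at most $2K$. Consider the convex function $\Phi(\Theta)=\sum_{i,j}(e^{\Theta_{ij}}-A_{ij}\Theta_{ij})$, and define
\begin{align*}
\hat P^{(2)}&=\min(e^{\hat\Theta},\rho),&\hat\Theta&\in\operatorname{argmin}\{\Phi(\Theta):\ \|\Theta\|_{\max}\le4\sqrt K\ln n\},\\
\hat P^{(3)}&=e^{\hat\Theta},&\hat\Theta&\in\operatorname{argmin}\{\Phi(\Theta)+\mu\|\Theta\|_*:\ \ln(\rho/3)\le\Theta_{ij}\le\ln\rho\}.
\end{align*}
Here $\mu$ is a sufficiently large constant multiple of $\sqrt{n\rho}$. Both problems are convex and can be solved to inverse polynomial accuracy in polynomial time. Estimators of these two types are standard in matrix completion \citep{CZ,Lafond}.

\subsection{Low-Degree Estimators}

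Let $\Omega_{ij}=\ind\{P_{ij}>0\}$. We say that $\hat P$ has {\it degree $D$} if each of its entries is a polynomial of degree at most $D$ in the entries of $A$ and $\Omega$. Such an estimator sees the true zeros and need not have the form \eqref{eq:pabm}. For a class $\calP$, put
\[
\calR_D(\calP)=\inf_{\hat P\text{ of degree }D}\ \sup_{P\in\calP}\ \EE\|\hat P-P\|_F^2 .
\]

\section{The Errors of Estimation}\label{sec:errors}

\subsection{The Upper Bounds}

The next statement serves for comparison. Given \eqref{eq:log}, its proof uses standard arguments.

\begin{prop}\label{prop:upper}
Let $n\ge3$. For every $P\in\calP(K,J,\rho,d)$,
\[
\EE\|\hat P^{(1)}-P\|_F^2\le C\rho J\ln n,\qquad
\EE\|\hat P^{(2)}-P\|_F^2\le C\rho\, n\sqrt{Kd}\,\ln n .
\]
If $n\rho\ge\ln n$, then $\EE\|\hat P^{(3)}-P\|_F^2\le C\rho\, nK$ for every $P\in\calP_+(K,\rho)$.
\end{prop}

\subsection{The Lower Bounds}

Fix $\eps\in(0,1/4]$ and put $\beta=\eps/(40\lceil 8/\eps\rceil)$. In the next two theorems, $n$ exceeds a constant that depends only on $\eps$, and
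\begin{equation}\label{eq:range}
n^{\eps}\le K\le n^{1/2-\eps},\qquad 1\le D\le n^{\beta}.
\end{equation}

\begin{thm}\label{th:gap}
Under \eqref{eq:range}, for all $n\le J\le nK$ and $n^{-1/4}\le\rho\le1$,
\[
\calR_D\big(\calP(K,J,\rho,n)\big)\ \ge\ \frac{c\,\rho J}{D^{3/2}}\ \min\Big\{\sqrt K,\ n^{\beta/2}\sqrt{nK/J}\Big\}.
\]
\end{thm}

The minimum is always at least $n^{\beta/2}$. Hence, for $D\le n^{\beta/4}$, low-degree estimators lose a power of $n$ against $\hat P^{(1)}$ at every sparsity level. For $\rho=1$, they lose it against \eqref{eq:source}.

The choice $J=n^{1-\beta/2}K$ shows both effects of sparsity at once. Without zeros, the error $\rho nK$ is attained in polynomial time. With zeros, the error of exhaustive search falls to $O(n^{-\beta/2}\rho nK\ln n)$, while the low-degree error rises to at least $c\,n^{\beta/4}\rho nK/D^{3/2}$.

For networks with few edges, the lower bound is sharp. We normalize the error by $\rho nd$, which bounds the error of the estimator $\hat P=0$.

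\begin{thm}\label{th:sharp}
Under \eqref{eq:range}, for every $d\in[K,\,n^{\beta}K]$ there is $\rho\in[1/n,1]$, not depending on $D$, such that
\[
\frac{\calR_D\big(\calP(K,nK,\rho,d)\big)}{\rho\,nd}\ \ge\ \frac{c}{D^{3/2}}\sqrt{\frac Kd}.
\]
\end{thm}

By Proposition~\ref{prop:upper}, the normalized error of the polynomial-time estimator $\hat P^{(2)}$ on this class is at most $C\sqrt{K/d}\,\ln n$. That of $\hat P^{(1)}$ is at most $C(K/d)\ln n$.

\begin{ex}\label{ex:cube}
The exponent $\beta$ was chosen to cover the whole range \eqref{eq:range}, and particular cases give larger gaps. If $n=K^3$ and $D\le cK^{1/8}$, then
\[
\calR_D\big(\calP(K,nK,1,n)\big)\ge c\,nK^{9/8}D^{-5/2}.
\]
\end{ex}

\begin{rem}{\bf Scope of the bounds.}
The theorems are unconditional statements about low-degree estimators. Like other bounds of this kind, they are evidence, and not a proof, that all polynomial-time algorithms fail. We do not claim that Theorem~\ref{th:gap} is sharp. The exact computational rate for large average degrees remains open.
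\end{rem}

\section{A Prior with Block-Dependent Sparsity}\label{sec:prior}

\subsection{The Construction}

Fix positive integers $s,B,N,M,L$ and an even integer $t\ge4$. Let $\calH$ be a list of $H$ vectors in $\{\pm1\}^s$, possibly with repetitions, such that for $\Gamma\subseteq[s]$
\begin{equation}\label{eq:code}
\sum_{h\in\calH}h_\Gamma=0\quad\text{whenever $|\Gamma|$ is odd or $4\le|\Gamma|<t$.}
\end{equation}
For $0<\tau\le\rho/6$, put
\[
R=sB,\quad \gamma=\frac1{\sqrt{2s}},\quad \alpha=\frac1{2LH},\quad p=\frac{2\rho}3,\quad \delta=\sqrt{\tau p(1-p)}\le\frac\rho3 .
\]
We call the elements $(g,b)$ of $\calV=[s]\times[B]$ {\it sites}, and $g$ the {\it group} of the site. The network is bipartite, with $2RN$ {\it row nodes} and $M$ {\it column nodes}.

\medskip\noindent{\bf Row nodes.}
For every site $(g,b)$ and sign $\sigma$ there is a community $(g,b,\sigma)$, with the $N$ nodes $(g,b,\sigma,r)$, $r\in[N]$. These communities are not random.

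\medskip\noindent{\bf Hidden signs.}
A {\it unit} $\theta=(m,(a^h)_{h\in\calH})$ consists of independent uniform vectors $m\in\{\pm1\}^{\calV}$ and $a^h\in\{\pm1\}^{\calV\times[N]}$. We write $m^h_{g,b}=h_g\,m_{g,b}$. Draw $L$ independent units $\theta_l=(m_l,(a_l^h))$, $l\in[L]$.

\medskip\noindent{\bf Column nodes.}
Given the units, the column nodes are generated independently. A node joins each community $(l,h,\zeta)\in[L]\times\calH\times\{\pm1\}$ with probability $\alpha/2$, and joins a {\it background} community with probability $1/2$. For every $g\in[s]$, independently, it draws a uniform $b_g\in[B]$ and a sign $\sigma_g$. In the background, $\sigma_g$ is uniform. In community $(l,h,\zeta)$, it equals $(m_l^h)_{g,b_g}$ with probability $1-\gamma$.

\medskip\noindent{\bf Popularities.}
A column node has popularity one in the $s$ communities $(g,b_g,\sigma_g)$. The row node $(g,b,\sigma,r)$ has popularity $p$ in the background community, and popularity
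\begin{equation}\label{eq:pop}
p+\delta\,\zeta\,(a^h_l)_{g,b,r}\,\ind\{\sigma\ne(m^h_l)_{g,b}\}
\end{equation}
in community $(l,h,\zeta)$. All other popularities are zero. If $n>2RN+M$, the remaining nodes are isolated and are given the background label.

\medskip
The result is a PABM with $2R+2LH+1$ communities and entries in $\{0\}\cup[\rho/3,\rho]$. It has at most $2RN(2LH+1)+Ms$ nonzero popularities, and $\sum_{i,j}P_{ij}\le2MsN\rho$.

\subsection{The Low-Degree Risk under the Prior}

\begin{thm}\label{th:prior}
There is an absolute constant $C_0\ge36$ with the following property. Suppose that $D\ge1$,
\begin{equation}\label{eq:cond}
C_0D^2R\le L,\qquad C_0H^2D^6s^3\le B,\qquad C_0DM\Big(\frac{Ds}B\Big)^{t/2}\le L^2,\qquad R\le\alpha^2M,
\end{equation}
and that the number $\tau$ defined by
\begin{equation}\label{eq:tau}
\tau^2=\frac{R}{C_0D^3\alpha^2MN}
\end{equation}
is at most $\rho/6$. If $P$ is drawn from the prior, then every estimator of degree $D$ satisfies
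\[
\EE\|\hat P-P\|_F^2\ \ge\ c\,\rho\,D^{-3/2}\,LH\sqrt{sMNR}.
\]
\end{thm}

When $LH$ is of order $K$, and $M$ and $NR$ are of order $n$, the bound is of order $\rho nK\sqrt s/D^{3/2}$.

The factor $\sqrt s$ has an informal explanation. By \eqref{eq:pop}, the unknown part of $P$ lies in the blocks where $\sigma$ disagrees with $m^h_l$. These blocks are sparser than the others and make up a fraction of order $\gamma$ of the support. An estimator that cannot single them out carries the noise of the whole support, which raises the spectral threshold by the factor $1/\gamma$. To single them out is to locate the errors in a noisy word of $\calH$ that has been multiplied by the hidden signs $m_l$.

The difficulty in the proof is that the edges leak information about $\sum_l m_lm_l^T$. The first condition in \eqref{eq:cond} ensures that this sum says little about any one of its terms.

\appendix
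\section{Proofs}\label{sec:app}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Theorem~\ref{th:prior}}\label{sec:mainproof}

{\bf Overview.} We write the correlation between an entry of $P$ and its estimator as a differential operator applied to a polynomial. Averaging over the signs $a$ turns this operator into a series of cumulants, which we expand in the characters $m_S$. The terms with $|S|\ge4$ are small compared with the sampling noise. The terms with $|S|=2$ need not be small. We eliminate them in favor of new variables that are controlled by the presence of many independent units. Two estimates, Lemmas~\ref{lem:noise} and~\ref{lem:cum}, are deferred to Section~\ref{sec:suppl}.

\medskip\noindent{\bf Proof.}
Below, $C$ does not depend on $C_0$. By \eqref{eq:cond} and \eqref{eq:tau},
\begin{equation}\label{eq:small}
N\tau^2\le 1/(C_0D^3).
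\end{equation}

\noindent\underline{Reduction to a correlation bound.}
Number the column nodes $0,\dots,M-1$. The {\it record} of a column node is $Y=(b_g,\sigma_g,y_g)_{g\in[s]}$, where $y_g\in\{0,1\}^N$ lists its edges to the community $(g,b_g,\sigma_g)$. Each entry of $A$ or $\Omega$ is a function of a single record.

Fix $g_0\in[s]$ and $r_0\in[N]$. Let $i=(g_0,b_{g_0},\sigma_{g_0},r_0)$ be the row node selected by the record $Y_0$, and define $x$ and $f$ by
\[
P_{i0}=p+\delta x,\qquad \hat P_{i0}=p+\delta f .
\]
Then $\EE x^2=\gamma/2$. Also, $f$ is a sum of functions, each depending on $Y_0$ and at most $D$ other records. This is the only property of $\hat P$ that we use. With $\|f\|^2=\EE f^2$, we shall prove that
\begin{equation}\label{eq:corr}
|\EE\, xf|\le C\gamma\sqrt\tau\,\|f\| .
\end{equation}
For large $C_0$, \eqref{eq:corr} and \eqref{eq:small} give $\EE(f-x)^2\ge\gamma/2-C^2\gamma^2\tau\ge\gamma/4$. Different choices of the column node, $g_0$ and $r_0$ select different entries of $P$. Hence
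\[
\EE\|\hat P-P\|_F^2\ge MsN\delta^2\gamma/4\ge c\rho\sqrt s\,MN\tau,
\]
and the theorem follows from \eqref{eq:tau}.

\medskip\noindent\underline{The law of the records.}
Let $\UU$ be the law of a background record. Let $\LL=L^2(\UU)$, and let $\LL_0$ be its subspace of functions with mean zero. Put $\tilde y=(y-p)/\sqrt{p(1-p)}$. The density of Bernoulli$(p\pm\delta)$ with respect to Bernoulli$(p)$ is $1\pm\sqrt\tau\,\tilde y$. Therefore a record from community $(l,h,\zeta)$ has density $q_{m_l^h,\zeta a_l^h}$ with respect to $\UU$, where
\begin{equation}\label{eq:q}
q_{m,a}(Y)=\prod_{g=1}^s\Big[(1-\gamma)(1+\sigma_gm_{g,b_g})+\gamma(1-\sigma_gm_{g,b_g})\prod_{r=1}^N\big(1+\sqrt\tau\,a_{g,b_g,r}\,\tilde y_{gr}\big)\Big].
\end{equation}
Define $\nu_{m,a}\in\LL_0$ and $\xi_{m,a}\in\LL$ by
\begin{align*}
\nu_{m,a}&=\frac\alpha2\,(q_{m,a}+q_{m,-a}-2),\\
\xi_{m,a}&=\frac\alpha2\,a_{g_0,b_{g_0},r_0}\,\ind\{\sigma_{g_0}\ne m_{g_0,b_{g_0}}\}\,(q_{m,a}-q_{m,-a}).
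\end{align*}
For a unit $\theta$, put $\nu_\theta=\sum_h\nu_{m^h,a^h}$ and $\xi_\theta=\sum_h\xi_{m^h,a^h}$, and let $\nu=\sum_l\nu_{\theta_l}$. Given the units, the records are independent with density $1+\nu$. Because of the background community, $1+\nu\ge1/2$.

For $\eta\in\LL_0$, let $F(\eta)\in\LL$ be the function of $Y_0$ given by
\[
F(\eta)=\int f(Y_0,\dots,Y_{M-1})\prod_{j\ge1}\big(1+\eta(Y_j)\big)\,d\UU(Y_j).
\]
It is a polynomial of degree at most $D$ in $\eta$. Since the units are exchangeable,
\begin{equation}\label{eq:xf0}
\EE\,xf=L\,\EE\langle\xi_{\theta_1},F(\nu)\rangle .
\end{equation}

\noindent\underline{An algebra of differential operators.}
Let $\calA$ be the symmetric algebra over $\LL_0$, with all products of more than $D$ vectors set to zero. It acts on polynomials of degree at most $D$, the vector $\eta$ acting as the directional derivative $\partial_\eta$. By Taylor's formula, $e^{\eta}$ acts as translation by $\eta$. Elements of $\calA$ without a constant term are nilpotent, so all power series below are finite sums. A tensor in $\LL_0^{\otimes k}$ defines an element of $\calA$ by multiplication. Norms of tensors are Hilbert--Schmidt norms.

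Put $G=\EE e^{\nu_\theta}$, which is invertible in $\calA$. Define a linear functional on $\LL\otimes\calA$ by
\[
\ell(\xi\otimes O)=\EE\langle\xi,(OF)(\nu)\rangle=\langle\xi,(OG^LF)(0)\rangle .
\]
With $\EE_a$ denoting the average over a uniform vector $a$, let
\begin{align*}
\psi(m)&=\ln\EE_ae^{\nu_{m,a}},& X(m)&=\EE_a\big[\xi_{m,a}\otimes e^{\nu_{m,a}}\big]\,e^{-\psi(m)},\\
\Psi(m)&=\sum_{h\in\calH}\psi(m^h),& \pi(m)&=e^{\Psi(m)}G^{-1}.
\end{align*}
The vectors $a^h$ are independent, so $\EE[e^{\nu_\theta}\mid m]=e^{\Psi(m)}$ and $\EE_m\pi(m)=1$. Formula \eqref{eq:xf0} becomes
\begin{equation}\label{eq:xf}
\EE\,xf=L\,\ell\big(\EE[\xi_\theta\otimes e^{\nu_\theta}]\,G^{-1}\big)=L\sum_{h\in\calH}\ell\big(\EE_m[X(m^h)\,\pi(m)]\big).
\end{equation}
By the definition of cumulants, $\psi=\sum_{k=1}^D\psi^{(k)}$ and $X=\sum_{k=0}^DX^{(k)}$, where
\begin{align*}
\psi^{(k)}(m)&=\frac1{k!}\,\kappa(\nu_{m,a},\dots,\nu_{m,a})\in\LL_0^{\otimes k},\\
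X^{(k)}(m)&=\frac1{k!}\,\kappa(\xi_{m,a},\nu_{m,a},\dots,\nu_{m,a})\in\LL\otimes\LL_0^{\otimes k}.
\end{align*}
Here $\kappa$ is the tensor of joint cumulants, with respect to $a$, of the coordinates of its arguments.

A subscript $S\subseteq\calV$ on a function of $m$ denotes its Fourier coefficient, so that, for example, $\pi(m)=\sum_S\pi_Sm_S$. With $h_S=\prod_{(g,b)\in S}h_g$, the part of $\Psi_S$ of degree $k$ is
\begin{equation}\label{eq:Psi}
\Psi^{(k)}_S=\psi^{(k)}_S\sum_{h\in\calH}h_S .
\end{equation}
By \eqref{eq:code}, it vanishes for odd $|S|$. Thus $\Psi$ and $\pi$ are even functions of $m$.

\medskip\noindent\underline{Elimination of the second Fourier level.}
Let $\Pi$ delete all Fourier coefficients with $|S|<4$, and let $u=\pi-1$. Then $u=\sum_{|S|=2}\pi_Sm_S+\Pi u$. Since $G$ does not depend on $m$, we also have $\Pi\ln(1+u)=\Pi\Psi$. Define
\[
U_S=\pi_S\ \text{ for }|S|=2,\qquad U_S=\Psi_S\ \text{ for }|S|\ge4,\qquad U_S=0\ \text{ otherwise}.
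\]
The two identities combine into
\[
u=\sum_SU_Sm_S+\Pi\sum_{j\ge2}\frac{(-u)^j}{j}.
\]
Substitute this equation into itself repeatedly. The process stops, because $u$ and all $U_S$ have no constant term in $\calA$. The result is a sum over plane rooted trees in which every internal vertex has at least two children. A leaf carries a term $U_Sm_S$. A vertex with $j$ children multiplies their values, multiplies the result by $(-1)^j/j$, and applies $\Pi$, which either keeps or deletes a character.

There are at most $6^q$ such trees with $q$ leaves. Indeed, their generating function is the limit of the iteration $y\mapsto z+y^2/(1-y)$ started at zero, and for $z=1/6$ this iteration stays below the fixed point $1/4$. Consequently,
\begin{equation}\label{eq:tree}
\pi(m)=\sum_{q=0}^D\ \sum_{S_1,\dots,S_q}w(S_1,\dots,S_q)\,U_{S_1}\cdots U_{S_q}\,m_{S_1}\cdots m_{S_q},
\end{equation}
with real coefficients $|w(S_1,\dots,S_q)|\le6^q$.

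\medskip\noindent\underline{An upper bound for one term.}
Write $U_S=\sum_{k=0}^DU^{(k)}_S$, where $U_S^{(0)}=\pi_S\ind\{|S|=2\}$ and $U_S^{(k)}=\Psi_S^{(k)}\ind\{|S|\ge4\}$ for $k\ge1$. By \eqref{eq:tree}, $\EE_m[X(m^h)\pi(m)]$ is the sum, over $q\le D$ and $k_0+\dots+k_q\le D$, of the terms
\[
\mathcal T=\sum_{S_0\triangle\cdots\triangle S_q=\emptyset}h_{S_0}\,w(S_1,\dots,S_q)\,X^{(k_0)}_{S_0}U^{(k_1)}_{S_1}\cdots U^{(k_q)}_{S_q}.
\]
Introduce the nonnegative weights
\begin{gather*}
\chi_k(S)=(2MD)^k\|X_S^{(k)}\|^2,\qquad \phi_0(S)=\frac DL\,\ind\{|S|=2\},\\
\phi_k(S)=(2MD)^k\|\Psi_S^{(k)}\|^2\,\ind\{|S|\ge4\},\quad k\ge1 .
\end{gather*}
Fix the sets $S_i$ with $i\ge1$ and $k_i=0$. The remaining factors in $\mathcal T$ form a linear combination of tensor products, and these products are mutually orthogonal by Lemma~\ref{lem:cum}. Lemma~\ref{lem:noise} therefore gives
\[
|\ell(\mathcal T)|^2\le2\cdot36^q\,\|f\|^2\sum_{S_0\triangle\cdots\triangle S_q=\emptyset}\chi_{k_0}(S_0)\prod_{i=1}^q\phi_{k_i}(S_i).
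\]
The last sum is the mean over $m$ of a product of $q+1\le D+1$ functions of the form $\sum_S\phi(S)m_S$. By Bonami's inequality \citep[Chapters 9 and 10]{OD}, the $L^{D+1}$ norm of such a function is at most
\[
\|\phi\|_{(D)}:=\Big(\sum_SD^{|S|}\phi(S)^2\Big)^{1/2}.
\]
H\"older's inequality now yields
\begin{equation}\label{eq:one}
|\ell(\mathcal T)|\le\sqrt2\,\|f\|\,\|\chi_{k_0}\|_{(D)}^{1/2}\prod_{i=1}^q\Big(6\,\|\phi_{k_i}\|_{(D)}^{1/2}\Big).
\end{equation}

\noindent\underline{Summation of the terms.}
By \eqref{eq:Psi}, $\|\Psi^{(k)}_S\|\le H\|\psi^{(k)}_S\|$. By \eqref{eq:code} and Lemma~\ref{lem:cum}, $\Psi^{(1)}_S=0$ for $4\le|S|<t$. Sum the bounds of Lemma~\ref{lem:cum} over the levels $|S|$, noting that $4D^3s/B\le1/2$. The first three conditions in \eqref{eq:cond} give
\begin{align*}
\|\phi_0\|_{(D)}&\le D^2R/L\le1/C_0,\\
\|\phi_1\|_{(D)}&\le2\sqrt2\,MDH^2\alpha^2\,(Ds/B)^{t/2}\le1/C_0,\\
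\|\phi_k\|_{(D)}&\le CH^2R\,(D^3s/B)^2\,(8/C_0)^k\le C\,(8/C_0)^k,\qquad k\ge2,\\
\|\chi_k\|_{(D)}&\le C\alpha^2\gamma^2\tau\,(256/C_0)^k,\qquad k\ge0 .
\end{align*}
For large $C_0$, it follows that $6\sum_k\|\phi_k\|_{(D)}^{1/2}\le1/2$ and $\sum_k\|\chi_k\|_{(D)}^{1/2}\le C\alpha\gamma\sqrt\tau$. Summing \eqref{eq:one} over $q$ and $k_0,\dots,k_q$, and using \eqref{eq:xf}, we obtain $|\EE\,xf|\le CLH\alpha\gamma\sqrt\tau\,\|f\|$. Since $LH\alpha=1/2$, this is \eqref{eq:corr}. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{th:gap} and~\ref{th:sharp} and of Example~\ref{ex:cube}}

Let $t=2\lceil8/\eps\rceil$, so that $\beta=\eps/(20t)$. Let $s$ be an integer with $1\le s\le\min(J/n,n^\beta)$. Take a field of characteristic two whose size lies in $[s,2s]$, and distinct elements $x_1,\dots,x_s$ of it. Let $\calH$ list the vectors $\big((-1)^{\mathrm{Tr}\,\varphi(x_g)}\big)_{g\in[s]}$ for all polynomials $\varphi$ of degree less than $t$, where $\mathrm{Tr}$ is the trace onto the field with two elements.

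For a uniform member of this list, any $t$ or fewer coordinates are independent uniform signs. Adding a constant of trace one to $\varphi$ changes all the signs. Hence \eqref{eq:code} holds, and $H\le(2s)^t\le2^tn^{\eps/20}$. Put
\begin{equation}\label{eq:choice}
B=\lceil n^{\eps/2}\rceil,\qquad M=\lfloor n/2\rfloor,\qquad L=\Big\lfloor\frac K{4H}\Big\rfloor,\qquad N=\Big\lfloor\frac J{4KR}\Big\rfloor .
\end{equation}
For large $n$, the four conditions in \eqref{eq:cond} follow from these bounds:
\begin{itemize}
\item $D^2R\le2n^{3\beta+\eps/2}$, while $L\ge2^{-t-3}n^{19\eps/20}$;
\item $H^2D^6s^3\le4^tn^{\eps/10+9\beta}$, while $B\ge n^{\eps/2}$;
\item $(Ds/B)^{t/2}\le n^{-\eps t/8}\le n^{-2}$;
\item $\alpha^2M\ge n/K^2\ge n^{2\eps}$.
\end{itemize}
Moreover, $2RN+M\le n$ and $2R+2LH+1\le K$, and there are at most $2RNK+Ms\le J$ nonzero popularities. Also $N\ge\sqrt n$, $LH\ge K/8$ and $NR\ge J/(8K)$. Provided that $\tau\le\rho/6$, Theorem~\ref{th:prior} bounds the average risk, and hence the maximal risk, from below by
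\begin{equation}\label{eq:final}
c\,\rho\,D^{-3/2}\sqrt{nKJs}.
\end{equation}

For Theorem~\ref{th:gap}, take $s=\lfloor\min(J/n,n^\beta)\rfloor$. By \eqref{eq:small}, $\tau\le(C_0N)^{-1/2}\le n^{-1/4}/6\le\rho/6$, and \eqref{eq:final} is the required bound.

For Theorem~\ref{th:sharp}, take $J=nK$, $s=\lfloor d/K\rfloor$ and $\rho=K/N\in[1/n,1]$. Then $\sum_{i,j}P_{ij}\le2MsK\le nd$. Since $NR\le M$, \eqref{eq:tau} gives $N\tau\le2LH/\sqrt{C_0}\le K/6$, so $\tau\le\rho/6$. The bound \eqref{eq:final} is then at least $c\rho D^{-3/2}n\sqrt{Kd}$.

For Example~\ref{ex:cube}, take $\rho=1$, $J=nK$ and $t=4$. Let $\calH$ consist of the vector of ones and its negative. Keep $M,L,N$ as in \eqref{eq:choice}, and put
\[
s=\lfloor c_1K^{1/4}D^{-2}\rfloor,\qquad B=\lfloor L/(C_0D^2s)\rfloor .
\]
The first and the last conditions in \eqref{eq:cond} hold, because $C_0D^2R\le L\le K\le\alpha^2M$. The other two require $D^8s^4/K$ and $D^7s^4/K$ to be below an absolute constant, which is true for small $c_1$. The size constraints and $\tau\le1/6$ hold as before. Now \eqref{eq:final} gives the claim. \hfill$\blacksquare$

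\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\Xi=A-P$. Its diagonal is deterministic and is bounded by $\rho$ in absolute value.

\medskip\noindent\underline{The estimator $\hat P^{(1)}$.}
We have $\ln|\calN|\le CJ\ln n$. Rounding $\Lambda$ down gives $Q_*\in\calN$ with $\|Q_*-P\|_F\le2/n$. By optimality,
\[
\|\hat P^{(1)}-P\|_F^2\le\|Q_*-P\|_F^2+2\langle\Xi,\hat P^{(1)}-Q_*\rangle .
\]
Let $y=\ln|\calN|+x$. By Bernstein's inequality and the union bound, with probability at least $1-e^{-x}$, all $Q\in\calN$ satisfy
\[
\langle\Xi,Q-Q_*\rangle\le2\sqrt{\rho y}\,\|Q-Q_*\|_F+2\rho y+n\rho^2 .
\]
On this event $\|\hat P^{(1)}-P\|_F^2\le C\rho(y+n)$. Integration over $x>0$ gives the bound.

\medskip\noindent\underline{The estimator $\hat P^{(2)}$.}
Put $\KL(P,Q)=\sum_{i,j}[Q_{ij}-P_{ij}+P_{ij}\ln(P_{ij}/Q_{ij})]$. Up to a term free of $\Theta$, we have $\Phi(\Theta)=\KL(P,e^\Theta)-\langle\Xi,\Theta\rangle$. Define $\Theta_*$ by the right side of \eqref{eq:log} with $\max(\Lambda,n^{-2})$ in place of $\Lambda$. Then $\|\Theta_*\|_{\max}\le4\sqrt K\ln n$. The entries of $e^{\Theta_*}-P$ lie in $[0,n^{-2}]$, so $\KL(P,e^{\Theta_*})\le1$.

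Grothendieck's inequality states that $\langle\Xi,\Theta\rangle\le2\|\Theta\|_{\max}\max_{x,y\in\{\pm1\}^n}x^T\Xi y$ \citep[see][]{SS}. By optimality, therefore,
\[
\KL(P,e^{\hat\Theta})\le1+16\sqrt K\,\ln n\,\max_{x,y\in\{\pm1\}^n}x^T\Xi y .
\]
Each $x^T\Xi y$ has mean at most $n$ and variance at most $2nd$. By Bernstein's inequality, the expected maximum over the $4^n$ pairs is at most $Cn\sqrt d$. It remains to note that
\[
\|\hat P^{(2)}-P\|_F^2\le4\rho\sum_{i,j}\big(e^{\hat\Theta_{ij}/2}-\sqrt{P_{ij}}\big)^2\le4\rho\,\KL(P,e^{\hat\Theta}).
\]

\noindent\underline{The estimator $\hat P^{(3)}$.}
For $n\rho\ge\ln n$, Theorem~5.2 of \citet{LR} gives $\|\Xi\|_{op}\le C\sqrt{n\rho}\le\mu$ with probability at least $1-n^{-2}$. Let $\Theta_*=\ln P$ and $\Delta=\hat\Theta-\Theta_*$. Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\Theta_*$. Then $\Delta'$ has rank at most $4K$, and $\|\hat\Theta\|_*\ge\|\Theta_*\|_*+\|\Delta''\|_*-\|\Delta'\|_*$. On the above event, strong convexity and optimality give
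\[
\frac\rho6\|\Delta\|_F^2\le\KL(P,e^{\hat\Theta})\le\mu\big(\|\Delta\|_*+\|\Theta_*\|_*-\|\hat\Theta\|_*\big)\le2\mu\|\Delta'\|_*\le4\mu\sqrt K\|\Delta\|_F .
\]
Hence $\|\hat P^{(3)}-P\|_F\le\rho\|\Delta\|_F\le24\mu\sqrt K$. The complementary event adds at most $\rho^2$ to the risk. \hfill$\blacksquare$

\subsection{Supplementary Lemmas}\label{sec:suppl}

We keep the notation of Section~\ref{sec:mainproof} and the assumptions of Theorem~\ref{th:prior}.

\begin{lem}\label{lem:noise}
Let $0\le k,q\le D$. Let the tensors $T_{\bS}\in\LL\otimes\LL_0^{\otimes k}$ be indexed by the tuples $\bS=(S_1,\dots,S_q)$ of two-element subsets of $\calV$. Then
\[
\Big|\ell\Big(\sum_{\bS}T_{\bS}\,\pi_{S_1}\cdots\pi_{S_q}\Big)\Big|^2\le2\,(2MD)^k\Big(\frac DL\Big)^q\,\|f\|^2\sum_{\bS}\|T_{\bS}\|^2 .
\]
\end{lem}

\noindent{\bf Proof.}
For $T=\xi\otimes\eta_1\otimes\dots\otimes\eta_k$, put $T[F]=\langle\xi,\partial_{\eta_1}\cdots\partial_{\eta_k}F(\nu)\rangle$, and extend this linearly in $T$. We have $\pi_S=\EE[m_Se^{\nu_\theta}]\,G^{-1}$, and the units are independent. Hence, for any distinct $l_1,\dots,l_q\in[L]$,
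\[
\ell(T\pi_{S_1}\cdots\pi_{S_q})=\EE\Big[T[F]\prod_{i=1}^q(m_{l_i})_{S_i}\Big].
\]
Let $\bar T$ be the average of the random tensors $\sum_{\bS}T_{\bS}\prod_i(m_{l_i})_{S_i}$ over all tuples of distinct $l_1,\dots,l_q$. The value of $\ell$ in the lemma then equals $\EE\,\bar T[F]$.

Each of the averaged tensors has expected squared norm $\sum_{\bS}\|T_{\bS}\|^2$. Two of them with different sets $\{l_1,\dots,l_q\}$ have expected inner product zero, because the sets $S_i$ are nonempty. Thus
\begin{equation}\label{eq:Tbar}
\EE\|\bar T\|^2\le\binom Lq^{-1}\sum_{\bS}\|T_{\bS}\|^2\le\Big(\frac DL\Big)^q\sum_{\bS}\|T_{\bS}\|^2 .
\end{equation}

Regard $\bar T$ as a function of $k+1$ records. Differentiating the definition of $F$ shows that $\EE\,\bar T[F]=\EE\,fW$, where
\[
W=\sum_{\substack{j_1,\dots,j_k\ge1\\ \text{distinct}}}\frac{\bar T(Y_0,Y_{j_1},\dots,Y_{j_k})}{(1+\nu(Y_0))\prod_{i=1}^k(1+\nu(Y_{j_i}))}.
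\]
Condition on the units. Summands with different sets $\{j_1,\dots,j_k\}$ are orthogonal, since $\bar T$ has $\UU$-mean zero in each of its last $k$ arguments. Each summand has second moment at most $2^{k+1}\|\bar T\|^2$, since $1+\nu\ge1/2$. At most $M^kk!\le(MD)^k$ ordered pairs of summands share the same set. Therefore $\EE W^2\le2(2MD)^k\,\EE\|\bar T\|^2$. The Cauchy--Schwarz inequality and \eqref{eq:Tbar} complete the proof. \hfill$\blacksquare$

\begin{lem}\label{lem:cum}
For each $k$, the tensors $\psi^{(k)}_S$, $S\subseteq\calV$, are mutually orthogonal, and so are the tensors $X^{(k)}_S$. If $S$ contains two sites of one group, then $\psi^{(1)}_S=0$. With $\lambda=D^2\alpha^2N\tau^2/R=1/(C_0MD)$, for every $r\ge0$,
\begin{align}
\sum_{|S|=r}\|\psi^{(1)}_S\|^4&\le\alpha^4(s/B)^r,\label{eq:c1}\\
\sum_{|S|=r}\|\psi^{(k)}_S\|^4&\le\big[CR\,(4\lambda)^k\big]^2\,(D^2s/B)^r,&&2\le k\le D,\label{eq:c2}\\
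\sum_{|S|=r}\|X^{(k)}_S\|^4&\le\big[C\alpha^2\gamma^2\tau\,(128\lambda)^k\big]^2\,(4D^2s/B)^r,&&0\le k\le D.\label{eq:c3}
\end{align}
\end{lem}

\noindent{\bf Proof.}
By \eqref{eq:q}, $\psi^{(1)}(m)=\alpha\big[\prod_g(1+(1-2\gamma)\sigma_gm_{g,b_g})-1\big]$. So $\psi_S^{(1)}=0$ unless the sites of $S$ lie in distinct groups, and in that case $\|\psi_S^{(1)}\|^2\le\alpha^2B^{-|S|}$. There are at most $(sB)^r$ sets of size $r$, which proves \eqref{eq:c1}.

\medskip\noindent\underline{Coordinates of the cumulants.}
For $b\in[B]^s$, $\Gamma\subseteq[s]$ and $I=(I_g)_{g\in[s]}$ with $I_g\subseteq[N]$, the functions
\[
B^{s/2}\,\ind\{b(Y)=b\}\prod_{g\in\Gamma}\sigma_g\prod_{g}\prod_{r\in I_g}\tilde y_{gr}
\]
form an orthonormal basis of $\LL$. Put $E=\{(g,b_g,r):g\in[s],\,r\in I_g\}$. By \eqref{eq:q}, the corresponding coordinate of $\nu_{m,a}$ is a constant multiple of $a_E\prod_{g\in\Gamma}m_{g,b_g}$. The constant is zero for odd $|E|$. Its absolute value is at most $\alpha B^{-s/2}\tau^{|E|/2}$ times one factor $\gamma$ for each site met by $E$.

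The same holds for $\xi_{m,a}$ with three changes. The constant is zero for even $|E|$. The monomial contains the additional factor $a_{i_0}$, where $i_0=(g_0,b_{g_0},r_0)$. The site of $i_0$ always contributes its factor $\gamma$.

Consider the coordinate of $\psi^{(k)}(m)$ indexed by $(b_j,\Gamma_j,I_j)_{j\in[k]}$. Call $\bE=(E_1,\dots,E_k)$ its {\it diagram}, and put $|\bE|=\sum_j|E_j|$. Form a bipartite graph by joining each $j\in[k]$ to the sites met by $E_j$. Let $v$ be the number of sites in this graph and $\iota$ its number of edges. Let $S$ consist of the sites that occur an odd number of times among $(g,b_{jg})$, $j\in[k]$, $g\in\Gamma_j$. The coordinate equals
\[
m_S\,\kappa(a_{E_1},\dots,a_{E_k})/k!
\]
times a constant whose square is at most $\alpha^{2k}B^{-ks}\gamma^{2\iota}\tau^{|\bE|}$. So every coordinate belongs to a single Fourier coefficient. The same is true for $X^{(k)}$, and this proves the orthogonality.

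The cumulant vanishes if some element of $\calV\times[N]$ lies in an odd number of the sets $E_j$, as is seen by changing the sign of that coordinate of $a$. It vanishes by independence if the graph is disconnected. In all cases its absolute value is at most the number of ordered partitions of $[k]$, which is at most $k!\,2^{k-1}$.

Call a diagram {\it admissible} if all $|E_j|$ are even, every element is covered an even number of times, and the graph is connected. For $k\ge2$, an admissible diagram satisfies
\begin{equation}\label{eq:adm}
|\bE|\ge2k,\qquad \iota\ge k+v-1 .
\end{equation}

\noindent\underline{Summation over the sets $\Gamma_j$.}
Let $k\ge2$, let $\bb=(b_{jg})$ be uniform on $[B]^{k\times s}$, and let $V(\bb)$ be the set of all sites $(g,b_{jg})$. A given $S$ arises from $2^{ks-|V(\bb)|}$ choices of $(\Gamma_j)$ if $S\subseteq V(\bb)$, and from none otherwise. Let $\omega(\bb)$ be $2^{ks-|V(\bb)|}$ times the sum of $\gamma^{2\iota}\tau^{|\bE|}$ over all $(I_j)$ with an admissible diagram, and put $\omega=\EE_{\bb}\,\omega(\bb)$. Then
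\[
\|\psi^{(k)}_S\|^2\le(2\alpha)^{2k}\,\omega\,Q(S),\qquad Q(S)=\omega^{-1}\,\EE_{\bb}\big[\omega(\bb)\ind\{S\subseteq V(\bb)\}\big].
\]
The weight $\omega(\bb)$ is invariant under separate permutations of $[B]$ in each group, and $V(\bb)$ has at most $k$ sites in each group. Hence $Q(S)\le(k/B)^{|S|}$ and $\sum_{|S|=r}Q(S)\le(ks)^r$. It follows that
\begin{equation}\label{eq:level}
\sum_{|S|=r}\|\psi^{(k)}_S\|^4\le\big[(2\alpha)^{2k}\omega\big]^2(k^2s/B)^r .
\end{equation}

\noindent\underline{Summation over the diagrams.}
A diagram prescribes $\iota$ entries of $\bb$, an event of probability at most $B^{-\iota}$. Reveal these entries first and then the others, one at a time. The number $ks-|V(\bb)|$ counts the entries that repeat an earlier site. Each unprescribed entry does so with conditional probability at most $k/B$. So the conditional mean of $2^{ks-|V(\bb)|}$ is at most $2^\iota(1+k/B)^{ks}\le3\cdot2^\iota$. Since $2\gamma^2/B=1/R$,
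\begin{equation}\label{eq:omega}
\omega\le3\sum_{\bE\text{ admissible}}R^{-\iota}\,\tau^{|\bE|}.
\end{equation}

Put $\tau_0=1/(k\sqrt N)$, which is at least $\tau$ by \eqref{eq:small}. By \eqref{eq:adm}, each term in \eqref{eq:omega} is at most
\[
R^{1-k}(\tau/\tau_0)^{2k}\cdot R^{-v}\tau_0^{|\bE|}.
\]
Now sum $R^{-v}\tau_0^{|\bE|}$ over all $k$-tuples of subsets of $\calV\times[N]$ that cover every element an even number of times. This sum factorizes over the sites. A single element contributes $\sum_{i\text{ even}}\binom ki\tau_0^i\le\cosh(N^{-1/2})$, and $\cosh(N^{-1/2})^N\le\sqrt e$. The sum is therefore at most $(1+(\sqrt e-1)/R)^R\le2$. We conclude that $\omega\le6R\,(k^2N\tau^2/R)^k$, and \eqref{eq:level} gives \eqref{eq:c2}.

\medskip\noindent\underline{The tensors $X^{(k)}$.}
Here there are $k'=k+1$ indices $j=0,\dots,k$, where $j=0$ belongs to $\xi_{m,a}$. A diagram also specifies $i_0$, for which there are $B$ choices. In its graph, the index $0$ is joined to the sites met by $E_0\cup\{i_0\}$. A coordinate vanishes unless the graph is connected, $|E_0|$ is odd, the other $|E_j|$ are even, and $i_0$ is the one element covered an odd number of times. Thus \eqref{eq:adm} is replaced by
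\[
|\bE|\ge2k+1,\qquad\iota\ge k'+(v-1).
\]
The cumulant divided by $k!$ is at most $k'2^k\le4^k$ in absolute value. The argument for \eqref{eq:level} gives
\[
\sum_{|S|=r}\|X^{(k)}_S\|^4\le\big[\alpha^{2k+2}16^k\omega'\big]^2(k'^2s/B)^r,
\]
where $\omega'$ obeys \eqref{eq:omega} with the sum taken over the present diagrams.

Take $\tau_0=1/(k'\sqrt N)\ge\tau$. Each term of that sum is at most $R^{-k'}(\tau/\tau_0)^{2k+1}\cdot R^{-(v-1)}\tau_0^{|\bE|}$. For fixed $i_0$, the sum of $R^{-(v-1)}\tau_0^{|\bE|}$ under the covering condition alone again factorizes. The site of $i_0$ contributes at most $\sinh(k'\tau_0)\cosh(k'\tau_0)^{N-1}\le\sqrt e\,k'\tau_0$. The other sites together contribute at most $2$. Therefore
\[
\omega'\le C\,BR^{-k'}(\tau/\tau_0)^{2k+1}k'\tau_0=C\,\frac{k'\tau}s\Big(\frac{k'^2N\tau^2}R\Big)^k .
\]
Since $1/s=2\gamma^2$, $k'\le2^k$ and $k'\le2D$, this proves \eqref{eq:c3}. \hfill$\blacksquare$

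\end{document}
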